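# False Positive Rates and Operator Norms of Hard Thresholded Covariance Estimators without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashlak and Kong proposed to fix the false positive rate of a thresholded covariance estimator through its operator norm distance from the diagonal. Their main theorem states that this distance is proportional to the rate when the dimension $d$ is much larger than the fourth power of the sample size $n$. We show that proportionality fails for hard thresholding and prove the correct relation. The distance is the maximum of two explicit terms, one given by a universal function of the rate and the other by skewness. For rate $\rho$ and $\kappa$ non-zero covariances per row, the relation holds as soon as $\rho d\gg\kappa n$, and this range is optimal up to logarithms. No independence between the variables is assumed. The result covers every log concave distribution and, after a small amount of noise is added, every distribution with sub-exponential marginals.

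## 1 Introduction

Much of multivariate analysis starts from an estimated covariance matrix. When there are many more variables than observations, the empirical estimate is inaccurate and some structure has to be assumed. A common choice is sparsity, meaning that each variable is correlated with only a few others. Deciding which pairs these are is the support recovery problem.

Available estimators include shrinkage methods [16], penalized likelihood [2], and thresholding of the empirical covariance matrix [1, 3, 7, 19]. The theory of thresholding mostly concerns thresholds large enough to remove all of the noise. Kashlak and Kong [12] instead allow a prescribed fraction $\rho$ of the zero entries to survive, which lets weaker correlations be detected. They select the threshold by searching an operator norm ball, so the method depends on knowing which radius corresponds to which $\rho$.

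This article determines that correspondence. There are two obstacles. The hard threshold is discontinuous and sits inside the noise. Moreover, sparsity says only that most pairs of variables are uncorrelated, while the usual tools for such random matrices require the variables to be independent.

Section 2 describes the estimators. Section 3 states the main theorem and shows that its range is sharp. Section 4 treats specific classes of distributions. Proofs are in Appendix A, and results quoted from the literature are in Appendix B.

### 1.1 Notation and Definitions

Let $X_1,\dots,X_n$ be independent copies of $Y=(Y_1,\dots,Y_d)$, with covariance matrix $\Sigma=(\sigma_{ij})$ and $d\ge n\ge2$. As in [12], the empirical covariance matrix is normalized to have unit diagonal, giving the sample correlation matrix $R=(r_{ij})$. Thus $R=V^{\mathsf T}V$, where the columns of the $n\times d$ matrix $V$ are the centred data columns scaled to unit length. A constant column is assigned a fixed unit vector. Since $R$ ignores location and scale, we take $\mathbb EY_i=0$ and $\mathbb EY_i^2=1$.

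We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $\circ$ for the entrywise product. As $R$ has trace $d$ and rank at most $n$, we have $\|R\|\ge d/n$. The letters $C,c$ denote positive universal constants.

Let $G$ be standard normal with density $\varphi$. For $\rho\in(0,1]$, define $z_\rho\ge0$ by $\mathbb P(|G|>z_\rho)=\rho$, and set
$$
\psi(\rho)=\mathbb E\,G^2\mathbf 1\{|G|>z_\rho\}=\rho+2z_\rho\varphi(z_\rho),\qquad
\chi(\rho)=\tfrac13z_\rho^3\varphi(z_\rho).
$$
A pair $i\ne j$ is *null* if $\sigma_{ij}=0$. Put $\theta_{ij}=\mathbb EY_i^2Y_j^2$. The *skewness matrix* $\Gamma$ has entries $\Gamma_{ij}=\mathbb E(Y_i^3Y_j^3)/\theta_{ij}$ on null pairs and zeros elsewhere.

**Definition 1 (Regular distribution).** For $K\ge2$, the vector $Y$ is *$K$-regular* if the following hold.

(a) $\mathbb E\exp(|Y_i|/K)\le2$ for every $i$.

(b) Let $\mathcal I$ index pairwise uncorrelated coordinates. If $Q$ is a real polynomial of degree at most two in these coordinates, and $q$ is its coefficient at some $y_iy_j$ with $i\neq j$, then
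$$
|\mathbb E e^{\mathrm iQ(Y)}|\le1-(K|\mathcal I|)^{-4}\min(q^2,1).
$$

Condition (a) involves only the marginals. Condition (b) is a Cramér-type condition that excludes lattice data. It can always be enforced by adding a little noise; see Section 4.2.

### 1.2 Main contributions and connections to past work

Theorem 1 of [12] concerns matrices with $\kappa=O(d^\nu)$ non-zero entries per row, where $\nu<1/2$. Writing $R_\rho$ for the hard thresholded estimator with false positive rate $\rho$, it asserts for $\eta=2^a\rho\in(1/2,1]$ that
$$
\left|\eta\,\frac{\mathbb E\|R_\rho-I\|}{\mathbb E\|R_\eta-I\|}-\rho\right|
\le K_1n\rho^{1/2}d^{-1/4}+K_2n\rho^{1/4}d^{-1/2}+o(nd^{-1/2}).\tag{1}
$$
A related calibration for precision matrices appears in [11]. The proof of (1) deletes entries by coin tosses that are independent of the data. Thresholding deletes the smallest entries, and Proposition 1 shows that (1) then fails even for Gaussian data.

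Our Theorem 1 replaces $\rho$ and $\eta$ in (1) by $\psi(\rho)$ and $\psi(\eta)$, and identifies when skewness takes over. It also enlarges the range. The right side of (1) is small compared with $\rho$ only when $d\gg n^4/\rho^2$. We need $d\gg\kappa n/\rho$ up to logarithms, with no further restriction on $\kappa$. In exchange, we assume Definition 1 and that $n$ exceeds a power of $\log d$. This power has not been optimized.

The closest mathematical results concern inner product kernel matrices. Cheng and Singer [5] showed that such a matrix behaves as a linear part plus noise, and $\psi(\rho)$ is the first Hermite coefficient in their decomposition. Deshpande and Montanari [6] bounded the norm for soft thresholding in a Gaussian model. Fan and Montanari [8] found its limit for smooth odd kernels when $d\asymp n$. Polynomial growth of $d$ is treated in [18] for the bulk spectrum, and in [15] for the norm of analytic kernels of sign vectors. Kaushik, Romberg and Muthukumar [13] give general bounds by decoupling, and Fernandez V and Zhu [9] prove spectral concentration for sparse threshold kernels.

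In these works the $d$ points to which the kernel is applied are independent, apart from a low rank signal in [6]. Here those points are the variables. To our knowledge, Theorem 1 is the first result to determine the norm to leading order when the variables are merely uncorrelated. The proof uses the independence of the $n$ observations instead. Low frequencies of the threshold function are handled by matrix martingales, with a Schur product bound taken from the analysis of masked covariance estimators in [4]. High frequencies are handled by the classical trace method.

## 2 Sparse Estimation Procedure

For $\rho\in(0,1]$, let $R_\rho$ have unit diagonal and off-diagonal entries
$$
r_{ij}\,\mathbf 1\left\{|r_{ij}|>z_\rho\sqrt{\theta_{ij}/n}\right\}.
$$
In particular, $R_1=R$. The scaling by $\theta_{ij}$ follows Cai and Liu [3] and gives each null entry approximately the same chance of surviving. The thresholds used on non-null entries play no role in our bounds.

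When $\theta_{ij}$ takes a common, possibly unknown, value on null pairs, $\{R_\rho\}$ can therefore be taken to be the usual family of estimators with a single threshold. Theorem 2 shows that a single threshold also suffices for all log concave data. In these cases the following version of the procedure in [12] uses only the data.

1. Choose a target rate $\rho\le1/2$.
2. Form the operator norm ball about $I$ of radius $\psi(\rho)\|R-I\|$.
3. Return the least sparse member of the family that lies in this ball.

As $\rho\to0$, we have $\psi(\rho)\sim2\rho\log(1/\rho)$. Numerically, $\psi(0.05)\approx0.279$ and $\psi(0.01)\approx0.084$.

## 3 Fixing a false positive rate

Let $\mathcal U(\kappa)$ be the class of covariance matrices with at most $\kappa$ non-zero entries in each row. The false positive rate of an estimator $\tilde\Sigma$ is
$$
\mathrm{FP}(\tilde\Sigma)=\frac{\#\{i>j:\tilde\sigma_{ij}\ne0,\ \sigma_{ij}=0\}}{d(d-1)/2}.
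$$
We first record why the centring in (1) has to change.

**Proposition 1.** *Let $Y$ be standard Gaussian, $n=3$ and $d\to\infty$. Let $\tilde R$ retain the diagonal of $R$ and the fraction $\rho$ of its off-diagonal entries that are largest in magnitude, with $\rho$ fixed. Then*
$$
\liminf_{d\to\infty}\frac{\mathbb E\|\tilde R-I\|}{\mathbb E\|R-I\|}\ge\rho+\frac{\sin\pi\rho}{\pi}.
$$

With $\rho=1/2$ and $\eta=1$, this contradicts (1). The correct relation is as follows. Set
$$
L=K\log(nd),\qquad \varepsilon_\rho=\sqrt{\frac{\kappa n}{\rho d}}+\frac1{\sqrt n}.
$$

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $Y$ be $K$-regular with $\Sigma\in\mathcal U(\kappa)$, and let $n\ge L^{C_0}$. Then there is a random variable $\Xi\geq0$ with $\mathbb E\,\Xi\le L^{C_0}$ such that, simultaneously for all $\rho\in[\kappa n/d,1]$,*
$$
\left|\mathrm{FP}(R_\rho)/\rho-1\right|\le\Xi/\sqrt n,\tag{2}
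$$
$$
\left\|R_\rho-I-\psi(\rho)(R-I)-\frac{\chi(\rho)}{n}\Gamma\right\|\le\Xi\,\varepsilon_\rho\frac{\rho d}{n},\tag{3}
$$
$$
\left|\,\|R_\rho-I\|-\max\left\{\psi(\rho)\|R-I\|,\ \frac{\chi(\rho)}{n}\|\Gamma\|\right\}\right|\le\Xi\,\varepsilon_\rho\frac{\rho d}{n}.\tag{4}
$$

**Remark 1.** Since $\psi(\rho)\|R\|\ge\rho d/n$, the quantity $\Xi\varepsilon_\rho$ is a relative error. The bounds are uniform in $\rho$, so they apply when the member of the family is selected from the data.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\kappa n/d\le\rho\le1/2$.*

(a) *If $z_\rho^2\|\Gamma\|\le6d$ and $L^{C_0}\varepsilon_\rho\le1/8$, then for every $\eta\in[\rho,1]$,*
$$
\left|\psi(\eta)\frac{\mathbb E\|R_\rho-I\|}{\mathbb E\|R_\eta-I\|}-\psi(\rho)\right|\le10L^{C_0}\varepsilon_\rho\,\psi(\rho).
$$

(b) *For any $\Gamma$, every $R_{\rho'}$ in the ball of Section 2 satisfies $(1-15\,\Xi\varepsilon_\rho)\rho'\le\rho$.*

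Part (a) is the replacement for (1). Part (b), together with (2), shows that skewness can only make the procedure conservative. The next result shows that the range of Theorem 1 cannot be substantially extended.

**Proposition 2.** *Let $Y$ consist of $d/\kappa$ independent standard normal variables, each repeated $\kappa$ times, so that $\Gamma=0$. If $n\ge L^{C_0}$ and $2\kappa/d\le\rho\le1/2$, then both $\mathbb E\|R_\rho-I\|$ and the expectation of the left side of (3) are at least $c\sqrt{\rho\kappa d/n}$.*

**Remark 2.** The first term of $\varepsilon_\rho$ in (3) is therefore sharp up to logarithms. In this example $\mathbb E\|R\|\asymp d/n$ when $d\ge\kappa n$. Hence the maximum in (4) is of smaller order than $\|R_\rho-I\|$, in expectation, once $\rho\ll\kappa n/(L^2d)$.

Theorem 1 is deduced from the following lemma, which allows a different rate for every entry. Write $U_{ij}=\sqrt n\,r_{ij}$.

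**Lemma 1.** *Let $Y$ be $K$-regular, $n\ge L^C$ and $1/d\le\rho\le1$. Let $\mathcal E$ be a graph on $\{1,\dots,d\}$ with degrees less than $\kappa$ that contains every correlated pair. For each non-edge, fix $\rho_{ij}\le\rho$ with $z_{\rho_{ij}}\le L$, and put $t_{ij}=z_{\rho_{ij}}\sqrt{\theta_{ij}}$. Given symmetric thresholds $t'_{ij}\ge0$, define*
$$
N^0_{ij}=\mathbf 1\{|U_{ij}|>t'_{ij}\}-\rho_{ij},\qquad
N^1_{ij}=U_{ij}\mathbf 1\{|U_{ij}|>t'_{ij}\}-\psi(\rho_{ij})U_{ij}-\frac{\chi(\rho_{ij})\Gamma_{ij}}{\sqrt n}
$$
*on non-edges, with zeros on the edges and the diagonal. With probability at least $1-(nd)^Ce^{-L^2}$, for all choices with $\max|t'_{ij}-t_{ij}|\le1/(nd)$,*
$$
\|N^0\|\le L^C\left(\sqrt{\rho\kappa d}+\kappa+\frac{\rho d}{\sqrt n}\right),\qquad
\|N^1\|\le L^C\left(\sqrt{\rho\kappa d}+\kappa+\frac{\rho d}{n}\right).
$$

## 4 Regular Distributions

### 4.1 Log Concave Measures

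The concentration results of [12] are stated for strongly log concave measures. Ordinary log concavity is enough here.

**Theorem 2.** *Every log concave $Y$ is $K$-regular with a universal $K$. For such $Y$, Theorem 1 and Corollary 1 also hold when $R_\rho$ uses the single threshold $z_\rho/\sqrt n$ and $\Gamma$ is replaced by $\gamma\gamma^{\mathsf T}$, where $\gamma_i=\mathbb EY_i^3$.*

**Remark 3.** The second term in (4) is then $\chi(\rho)\sum_i\gamma_i^2/n$, which depends only on the marginals. It matters at ordinary rates. For exponential marginals and $\rho=0.05$ it is about $0.587\,d/n$, while the first term is about $0.279\,\|R-I\|$.

### 4.2 Sub-Exponential and Bounded Data

**Proposition 3.**

(a) *The multivariate Laplace vector $Y=\sqrt E\,Z$, with $E$ standard exponential and $Z\sim N(0,\Sigma)$ independent of $E$, is $K$-regular with a universal $K$.*

(b) *Let $Y$ satisfy Definition 1(a) with constant $K_0$, let $Z\sim N(0,I)$ be independent of $Y$, and let $0<\tau\le1$. Then $(Y+\tau Z)/\sqrt{1+\tau^2}$ is $K$-regular with $K=C\max(K_0,1/\tau)$. Its covariance matrix has the same support as $\Sigma$.*

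For Laplace data, $\theta_{ij}=2$ on null pairs and $\Gamma=0$. For a perturbed vector of symmetric signs, $\theta_{ij}=1$ on null pairs and $\Gamma=0$, because two uncorrelated signs are independent. The signs may be strongly dependent jointly. For example, they may be $d$ Walsh functions of about $\log_2d$ random bits.

## References

1. P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.* 36, 2008.
2. J. Bien and R. Tibshirani. Sparse estimation of a covariance matrix. *Biometrika* 98, 2011.
3. T. Cai and W. Liu. Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* 106, 2011.
4. R. Y. Chen, A. Gittens and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1, 2012.
5. X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2, 2013.
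6. Y. Deshpande and A. Montanari. Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* 17, 2016.
7. N. El Karoui. Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Ann. Statist.* 36, 2008.
8. Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173, 2019.
9. M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
10. A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9, 1934.
11. A. B. Kashlak. Non-asymptotic error controlled sparse high dimensional precision matrix estimation. arXiv:1903.10988, 2019.
12. A. B. Kashlak and L. Kong. Nonasymptotic estimation and support recovery for high dimensional sparse covariance matrices. arXiv:1705.02679, 2017.
13. C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.
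14. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
15. D. Kogan, S. Nandy and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515, 2024.
16. O. Ledoit and M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88, 2004.
17. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
18. Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.
19. A. J. Rothman, E. Levina and J. Zhu. Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* 104, 2009.
20. J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.

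## Appendix A: Proofs

We write $a\lesssim b$ for $a\le L^Cb$. Since $n$ exceeds a sufficiently large fixed power of $L$, both $n$ and $L$ may be assumed large. An event is *typical* if its complement has probability at most $(nd)^Ce^{-L^2}$. An intersection of $(nd)^C$ typical events is typical.

Two elementary facts are used repeatedly. The norm of a symmetric matrix is at most its largest absolute row sum. Also, if $|A_{ij}|\le B_{ij}$ for all $i,j$, then $\|A\|\le\|B\|$.

For null pairs, Definition 1 gives $K^{-4}/8\le\theta_{ij}\le CK^4$ and $|\Gamma_{ij}|\lesssim1$. The lower bound follows from $1-|\mathbb Ee^{\mathrm iY_iY_j}|\le\theta_{ij}/2$.

The event $\max_{k,i}|X_{ki}|\le L^6$ fails with probability at most $2nd\,e^{-L^5}$. Conditioning on it gives the *truncated law*, under which the observations remain independent and identically distributed. By Cauchy–Schwarz, moments of $Y$ of degree at most six change by at most $e^{-L^4}$. Events that are typical under the truncated law are typical under the original law.

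Let $S=n^{-1/2}\sum_kX_kX_k^{\mathsf T}$. Let $\bar X_i$ and $s_i^2$ be the sample mean and variance of coordinate $i$, with divisor $n$. Then
$$
U_{ij}=\frac{S_{ij}-\sqrt n\,\bar X_i\bar X_j}{s_is_j}.
$$
By Hoeffding's inequality, with truncated probability at least $1-e^{-L^5}$, all indices $i$ and all null pairs satisfy
$$
|S_{ij}|\le L^{15},\qquad |\bar X_i|+|s_i-1|\lesssim n^{-1/2},\qquad |U_{ij}-S_{ij}|\lesssim n^{-1/2}.\tag{5}
$$

### Proof of Lemma 1

**Step 1. Reduction to uncorrelated coordinates.** Put
$$
m=d/\kappa+L^2,\qquad v=\rho m+1,\qquad u=\sqrt v+v/\sqrt n.
$$
Fix symmetric weights $|W_{ij}|\le1$ and a set $\mathcal I$ of at most $m$ indices that spans no edge. Steps 2–7 show that typically, for all admissible $t'$, the principal submatrices on $\mathcal I$ satisfy
$$
\|(W\circ N^0)_{\mathcal I}\|\lesssim u,\qquad \|(W\circ N^1)_{\mathcal I}\|\lesssim\sqrt v+v/n.\tag{6}
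$$

To deduce the lemma, mark each index independently with probability $q=1/(2\kappa)$. Let $\mathcal I$ consist of the marked indices with no marked neighbour. Then $\mathcal I$ spans no edge, and $\mathbb P(|\mathcal I|>m)\le e^{-L^2}$ by the Chernoff bound. A non-edge lies in $\mathcal I$ with probability $\pi_{ij}\ge q^2(1-q)^{2\kappa}\ge q^2/4$.

Take $W_{ij}=q^2/(4\pi_{ij})$ on non-edges. For $N\in\{N^0,N^1\}$ and every unit vector $x$,
$$
x^{\mathsf T}Nx=4q^{-2}\,\mathbb E_{\mathcal I}\big[x_{\mathcal I}^{\mathsf T}(W\circ N)_{\mathcal I}\,x_{\mathcal I}\big],\qquad \mathbb E_{\mathcal I}|x_{\mathcal I}|^2\le q.
$$
By Fubini's theorem and Markov's inequality, the data are typically such that (6) fails with $\mathcal I$-probability at most $(nd)^{-10}$. The entries of $N$ are at most $C\sqrt n$, so these sets $\mathcal I$ contribute at most $1$. Hence $\|N\|$ is at most $1$ plus $8\kappa$ times the corresponding bound in (6). Since $v\lesssim\rho d/\kappa+1$, this proves the lemma.

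From now on, matrices are indexed by the fixed set $\mathcal I$. For a symmetric array of functions $f_{ij}$, the matrix $f(S)$ has off-diagonal entries $f_{ij}(S_{ij})$ and zero diagonal. We omit the subscripts $ij$ when discussing one entry. Steps 2–5 use the truncated law, under which $\mathbb EY_{\mathcal I}Y_{\mathcal I}^{\mathsf T}\preceq2I$.

**Step 2. Functions with low frequencies.** With $\ell(y)=1/(1+e^{-y})$, define the envelope
$$
w(x)=\rho+\ell\big(L^4(x-t)\big)+\ell\big(L^4(-x-t)\big).
$$
It satisfies $\rho\le w\le3$, $|w'|\le L^4w$ and $|w''|\le L^8w$. Also $w\ge1/2$ on $|x|\ge t$. In particular, $w(x+y)\le e\,w(x)$ for $|y|\le L^{-4}$.

Let $J$ be the kernel of Fact B.3, and set $J_\lambda(x)=\lambda J(\lambda x)$ and $\Lambda=L^9$. Splitting the convolutions at $|y|=L^{-4}$ and using $w\ge1/d$ gives, for $\lambda\ge\Lambda$,
$$
w*|J_\lambda|+\lambda^{-1}w*|J_\lambda'|+w*|xJ_\lambda'|\le Cw.\tag{7}
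$$
Call a real Schwartz function $f$ *low* if $|f|\lesssim w$ and $\hat f$ is supported in $[-2\Lambda,2\Lambda]$. For such a function $f'=f*J_{2\Lambda}'$, so (7) gives
$$
|f^{(l)}|\le L^C(C\Lambda)^l\,w\quad\text{for all }l\ge0.\tag{8}
$$

Let $Z=\sqrt\theta\,G$. We claim that $\mathbb Ew(S)+\mathbb Ew(Z)\lesssim\rho$, and that every low $f$ satisfies
$$
\mathbb Ef(S)=\mathbb Ef(Z)+\frac{\theta\Gamma}{6\sqrt n}\mathbb Ef'''(Z)+O(L^C\rho/n).\tag{9}
$$
The products $Y_iY_j$ are bounded by $L^{12}$. Expanding their cumulant generating function gives, for complex $|y|\le L^{10}$,
$$
H(y):=e^{-\theta y^2/2}\,\mathbb Ee^{yS}=1+\frac{\theta\Gamma y^3}{6\sqrt n}+O(L^C/n).\tag{10}
$$
Take $\lambda=t/\theta\le L^4$. Since $\ell(L^4x)\le e^{\lambda x}$, equation (10) gives $\mathbb Ew(S)\le\rho+4e^{-t^2/(2\theta)}\lesssim\rho$. The same bound holds for $Z$.

Now write $H(y)=\sum_lc_ly^l$. Fourier inversion gives $\mathbb Ef(S)=\sum_lc_l\,\mathbb Ef^{(l)}(Z)$. By Cauchy's estimates, the $l$th coefficient of the remainder in (10) is at most $L^Cn^{-1}L^{-10l}$. Summing against (8), with $C\Lambda\le L^{10}/2$, proves (9).

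For an array of odd low functions, (9) and row sums give
$$
\|\mathbb Ef(S)\|\lesssim v/\sqrt n.\tag{11}
$$

**Step 3. Row sums.** Let $\mathbb E_k$ denote expectation given $X_1,\dots,X_k$. We show that, with probability at least $1-2de^{-L^5}$,
$$
\sum_{j\ne i}\mathbb E_kw_{ij}(S_{ij})\lesssim v\quad\text{for all }i\text{ and all }0\le k\le n.\tag{12}
$$
Fix $i$ and call this martingale $M_k$. By Step 2, $M_0\lesssim v$.

Let $S^k=S-n^{-1/2}X_kX_k^{\mathsf T}$, which is independent of $X_k$. Its entries are within $L^{-4}$ of those of $S$. Taylor's formula gives
$$
M_k=\sum_j\mathbb E_{k-1}w_{ij}(S^k_{ij})+\frac{X_{ki}}{\sqrt n}\sum_j\alpha_jX_{kj}+O(L^CM_{k-1}/n),
$$
where $\alpha_j=\mathbb E_{k-1}w'_{ij}(S^k_{ij})$. Both $\sum_j|\alpha_j|$ and $\sum_j\alpha_j^2$ are $\lesssim M_{k-1}$. Since $\mathbb E_{k-1}(\sum_j\alpha_jX_{kj})^2\le2\sum_j\alpha_j^2$, we obtain
$$
|M_k-M_{k-1}|\lesssim\frac{M_{k-1}}{\sqrt n},\qquad
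\mathbb E_{k-1}(M_k-M_{k-1})^2\lesssim\frac{M_{k-1}}n+\frac{M_{k-1}^2}{n^2}.
$$
Stop the martingale when it first exceeds $\bar v=L^{C_1}v\ge2M_0$. By Fact B.1, this happens with probability at most $2\exp\{-L^{-C}\min(\bar v,\sqrt n)\}$, where $C$ does not depend on $C_1$. Choosing $C_1$ large and taking a union bound over $i$ proves (12).

**Step 4. Two matrix martingales.** We prove that for an array of low functions, typically,
$$
\max_k\|\mathbb E_kf(S)-\mathbb Ef(S)\|\lesssim u.\tag{13}
$$
If the functions are also odd and $A=\mathbb Ef'(S)$, we prove that typically
$$
\|f(S)-\mathbb Ef(S)-A\circ S\|\lesssim\sqrt v+v/n.\tag{14}
$$

At time $k$, put $D=\operatorname{diag}(X_k)$ and $A_l=\mathbb E_{k-1}f^{(l)}(S^k)$. Entrywise Taylor expansion gives
$$
\mathbb E_kf(S)=A_0+\frac{DA_1D}{\sqrt n}+\frac{D^2A_2D^2}{2n}+\Delta,\qquad
|\Delta_{ij}|\lesssim n^{-3/2}\,\mathbb E_{k-1}w_{ij}(S_{ij}).\tag{15}
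$$
The martingale increment is the sum of the last three terms minus its conditional mean. Stop when (12) first fails. For every increment up to that time,
$$
\|A_1\|+\|A_2\|\lesssim v,\qquad \|\Delta\|\lesssim vn^{-3/2},\qquad \max_i\sum_j(A_1)_{ij}^2\lesssim v.
$$

For any symmetric $B$ determined by $X_1,\dots,X_{k-1}$, we have $(DBD)^2\preceq L^{12}DB^2D$. Fact B.2 therefore gives
$$
\|\mathbb E_{k-1}(DBD)^2\|\le L^{12}\big\|\mathbb E(Y_{\mathcal I}Y_{\mathcal I}^{\mathsf T})\circ B^2\big\|\le2L^{12}\max_i\sum_jB_{ij}^2.\tag{16}
$$
This bound is what allows zero correlation to take the place of independence.

We now use $(B+B')^2\preceq2B^2+2B'^2$ and the fact that centring decreases second moments. The stopped martingale has increments $\lesssim v/\sqrt n$ and predictable variation $\lesssim v+v^2/n$. Fact B.1 gives (13).

For (14), apply (13) to $f'$ and $f''$, and stop also when either of those bounds first fails. By row sums, replacing $S^k$ by $S$ in $A_1$ or $A_2$ costs $\lesssim v/\sqrt n$ in norm. Since $f''$ is odd, (11) applies to it. Hence
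$$
\|A_1-A\|+\|A_2\|\lesssim u.
$$
The martingale of $f(S)-A\circ S$ has the expansion (15) with $A_1-A$ in place of $A_1$ and a different predictable first term. As $|A_{ij}|\lesssim\rho$, the rows of $A_1-A$ still have squared length $\lesssim v$.

The increments are now $\lesssim u/\sqrt n$. By (16), the predictable variation is $\lesssim v+u^2/n$. Fact B.1 gives (14), the term $A\circ\mathbb ES$ being negligible because $|\mathbb ES_{ij}|\le\sqrt n\,e^{-L^4}$.

**Step 5. Centring and normalization.** For low $f$, (5) and (12) give $\|f(U)-f(S)\|\lesssim v/\sqrt n$. Thus typically
$$
\|f(U)-\mathbb Ef(S)\|\lesssim u.\tag{17}
$$
Suppose in addition that $f$ is odd and that $xf'(x)$ is low. Put $\tilde f_{ij}(x)=f_{ij}(x)-A_{ij}x$ and $\beta_i=1/s_i-1$. On the event (5),
$$
\tilde f_{ij}(U_{ij})-\tilde f_{ij}(S_{ij})=\big\{(\beta_i+\beta_j)S_{ij}-\sqrt n\,\bar X_i\bar X_j\big\}\tilde f_{ij}'(S_{ij})+O\big(L^Cw_{ij}(S_{ij})/n\big).
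$$
The remainder has norm $\lesssim v/n$. The following three matrices typically have norm $\lesssim u$:

- $\tilde f'(S)=f'(S)-\mathbb Ef'(S)$, by (13);
- $S\circ f'(S)$, by (11) and (13) applied to $xf'(x)$;
- $A\circ S$, by (13) and (14).

The main term is formed from these by multiplying with diagonal matrices, which contribute a factor $\lesssim n^{-1/2}$. Combining this with (14), typically
$$
\|f(U)-\mathbb Ef(S)-A\circ U\|\lesssim\sqrt v+v/n.\tag{18}
$$

**Step 6. Functions with high frequencies.** This step uses the original law. Let $\Omega=nd$. Call a real function $g$ *high* if $|g|\lesssim w$, the transform $\hat g$ is supported in $\Lambda\le|\omega|\le2\Omega$, and $\hat g$ and its first five derivatives are $\lesssim1$. We show that for an array of high functions, typically
$$
\|g(U)\|\lesssim\sqrt v.\tag{19}
$$

Let $T_i=n^{-1}\sum_k(X_{ki},X_{ki}^2)$. Fix a smooth $\zeta:\mathbb R^2\to[0,1]$ that equals $1$ near $(0,1)$ and is supported where $|x|\le1$ and $1/2\le y-x^2\le2$. Set $B_{ii}=0$ and
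$$
B_{ij}=\zeta(T_i)\zeta(T_j)g_{ij}(U_{ij}).
$$
Then $B=g(U)$ on the event (5). Fourier inversion with $\omega=s_is_j\xi$ gives
$$
B_{ij}=\frac1{2\pi}\int_{\Lambda/2\le|\xi|\le4\Omega}e^{\mathrm i\xi S_{ij}}
\Big[\zeta(T_i)\zeta(T_j)\,s_is_j\,\hat g_{ij}(s_is_j\xi)\,e^{-\mathrm i\xi\sqrt n\bar X_i\bar X_j}\Big]d\xi.
$$
The bracket is a function of $(T_i,T_j)\in\mathbb R^4$, supported in a fixed compact set. Its derivatives up to order five are at most $(nd)^C$, so its Fourier transform has $L^1$ norm at most $(nd)^C$. Consequently
$$
B_{ij}=\int\exp\big\{\mathrm i\big(\xi S_{ij}+\langle a,T_i\rangle+\langle a',T_j\rangle\big)\big\}\,d\nu_{ij}(\xi,a,a'),\tag{20}
$$
where $\nu_{ij}$ is a deterministic complex measure of total variation at most $(nd)^C$, supported on $|\xi|\ge\Lambda/2$.

Let $p=\lceil L^2\rceil$ and expand $\mathbb E\operatorname{tr}B^{2p}$ over closed walks. Suppose that a walk uses some unordered pair exactly once, and insert (20) for each factor. The resulting exponent is $\mathrm i\sum_kQ(X_k)$, where $Q$ is a quadratic polynomial in at most $2p\le4L^2$ uncorrelated coordinates. Its coefficient at that pair has magnitude at least $\Lambda/(2\sqrt n)$. By independence of the observations and Definition 1(b), the walk contributes at most
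$$
(nd)^{Cp}\exp\left\{-\frac{\Lambda^2}{4(4L^3)^4}\right\}\le d^{-2p}.
$$
All such walks together contribute at most $1$.

In each remaining walk, every pair that is used is used at least twice. Let $\sigma^2=\max_i\sum_jB_{ij}^2$. There are at most $(2p)^{2p}$ patterns of coincidences among the vertices of a walk. For each pattern, choose a spanning tree, keep two factors for each tree edge, and bound every other factor by $\sigma$. Summing over the vertices from the leaves inward gives at most $d\sigma^{2p}$. Thus
$$
\mathbb E\|B\|^{2p}\le1+d(2p)^{2p}\,\mathbb E\sigma^{2p}.
$$
We always have $\sigma^2\lesssim d$. By (5) and (12), $\sigma^2\lesssim v$ except with probability $e^{-L^4}$. Hence $\mathbb E\sigma^{2p}\le(L^Cv)^p$, and Markov's inequality proves (19).

**Step 7. The threshold functions.** For $a\in\{0,1\}$, let
$$
h_a(x)=x^a\,\mathbf 1\{t<|x|\le L^{16}\},\qquad f_a=h_a*J_\Lambda,\qquad g_a=h_a*J_\Omega-f_a.
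$$
By (7), $f_a$ is low and $g_a$ is high. The function $f_1$ is odd, and $xf_1'=(xh_1)*J_\Lambda'+h_1*(xJ_\Lambda')$ is low.

The function $h_a$ is affine between its jumps, and convolution with $J_\Omega$ preserves affine functions. The decay of $J$ therefore gives, for $|x|\le L^{16}/2$ and $|t'-t|\le1/\Omega$,
$$
\big|x^a\mathbf 1\{|x|>t'\}-f_a(x)-g_a(x)\big|\lesssim\mathbf 1\big\{\big||x|-t\big|\le L^3/\Omega\big\}+1/\Omega.\tag{21}
$$
Fix a non-negative Schwartz function $b_0$ with $b_0\ge1$ on $[-1,1]$ and with $\hat b_0$ supported in $[-1,1]$. The indicator on the right of (21) is at most
$$
b(x)=\sum_\pm b_0\big(\Omega(x\pm t)/L^3\big).
$$
We have $b\lesssim w$ and $|b*J_\Lambda|\lesssim1/\Omega$, and $b-b*J_\Lambda$ is high. By (19), typically $\|b(U)\|\lesssim\sqrt v$.

Multiplication by $W_{ij}$ preserves low and high functions. It follows that typically, for all admissible $t'$, the matrix with entries $W_{ij}U_{ij}^a\mathbf 1\{|U_{ij}|>t'_{ij}\}$ is within $L^C\sqrt v$ of $W\circ f_a(U)$ in norm.

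It remains to evaluate the coefficients in (17) and (18). In the Fourier formula for $\mathbb Ef_a^{(l)}(Z)$ with $l\le3$, removing the factor $\hat J(\omega/\Lambda)$ costs at most $e^{-L^2}$, because $\theta\Lambda^2\ge L^{13}$. Removing the cutoff at $L^{16}$ costs no more. Up to these errors, Gaussian integration by parts with $z=t/\sqrt\theta$ gives
$$
\mathbb Ef_0(Z)=\rho_{ij},\qquad \mathbb Ef_1'(Z)=\mathbb EG^2\mathbf 1\{|G|>z\}=\psi(\rho_{ij}),
$$
$$
\theta\,\mathbb Ef_1'''(Z)=\mathbb E(G^4-3G^2)\mathbf 1\{|G|>z\}=2z^3\varphi(z).
$$
The functions $f_0'''$, $f_1$ and $f_1''''$ are odd, so their Gaussian means vanish. By (9), up to errors $\lesssim\rho/n$,
$$
\mathbb Ef_0(S)=\rho_{ij},\qquad \mathbb Ef_1'(S)=\psi(\rho_{ij}),\qquad \mathbb Ef_1(S)=\frac{\chi(\rho_{ij})\Gamma_{ij}}{\sqrt n}.
$$
Since $|U_{ij}|\lesssim1$ on the event (5), these errors contribute $\lesssim v/n$ in norm. Applying (17) to $W_{ij}f_0$ and (18) to $W_{ij}f_1$ proves (6). ∎

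### Proof of Theorem 1

Let $\mathcal E$ consist of the correlated pairs. Apply Lemma 1 with $\rho_{ij}=\rho$, as $z_\rho$ runs over a grid of mesh $(nd)^{-3}$ in $[0,z_{\kappa n/d}]$. The quantities $\rho$, $\psi(\rho)$ and $\chi(\rho)$ are Lipschitz functions of $z_\rho$. The freedom in $t'$ therefore extends both bounds to all $\rho\in[\kappa n/d,1]$ on a single typical event. We intersect this event with (5).

Summing the entries of $N^0$ gives
$$
|\mathrm{FP}(R_\rho)-\rho|\le\frac{\|N^0\|+\rho\kappa}{d-1}\lesssim\frac{\rho}{\sqrt n},
$$
where we used $\kappa\le\rho d/n$. This is (2).

The matrix in (3) equals $N^1/\sqrt n$ plus a matrix supported on $\mathcal E$ of norm at most $2\kappa$. Since $\kappa\le\sqrt{\rho\kappa d/n}$, (3) follows.

For (4), let $A,B$ be symmetric matrices with $\mu=\max(\|A\|,\|B\|)>0$. We claim that
$$
\big|\|A+B\|-\mu\big|\le2\|AB\|/\mu.\tag{22}
$$
If, say, $\mu=\|A\|$, then $\mu\|A+B\|\ge\|A^2+AB\|\ge\mu^2-\|AB\|$. For the other direction, let $(A+B)x=\lambda x$ with $|x|=1$ and $|\lambda|>\mu$. From $(\lambda-A)Ax=ABx$ we get $(|\lambda|-\mu)|Ax|\le\|AB\|$, and likewise for $Bx$. Adding these and using $|Ax|+|Bx|\ge|\lambda|$ proves (22).

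Take $A=\psi(\rho)R$ and $B=\chi(\rho)\Gamma/n$. Since $R=V^{\mathsf T}V$, the right side of (22) is at most $2\chi(\rho)\|V\Gamma\|/(n\|V\|)$.

Let $\mathbf X$ be the $n\times d$ data matrix and $P$ the centring projection. Then $V\operatorname{diag}(s_i)=n^{-1/2}P\mathbf X$, so (5) gives
$$
\|V\Gamma\|\le n^{-1/2}\|\mathbf X\Gamma\|_2+L^Cn^{-1/2}d\,\|V\|.
$$
Put $\xi=\|\mathbf X\Gamma\|_2/(d\sqrt{n\kappa})$. Because $\|\Sigma\|\le\kappa$,
$$
\mathbb E\xi^2=\frac{\operatorname{tr}(\Gamma\Sigma\Gamma)}{\kappa d^2}\lesssim1.
$$
Using $\|V\|\ge\sqrt{d/n}$ and $\chi(\rho)\lesssim\rho$, the right side of (22) is $\lesssim(1+\xi)\varepsilon_\rho\rho d/n$. Replacing $R$ by $R-I$ changes each norm by at most $1\le\varepsilon_\rho\rho d/n$. Together with (3), this proves (4).

Finally, take $\Xi=L^C(1+\xi)$ on the typical event. On its complement take $\Xi=(nd)^C$, for which (2)–(4) hold trivially. Then $\mathbb E\,\Xi\le L^{C_0}$ for large enough $C_0$. ∎

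### Proof of Corollary 1

The assumptions give $d\ge2n$, so $\|R-I\|\ge d/(2n)$.

(a) Since $\chi(\rho)\le z_\rho^2\psi(\rho)/6$, we have
$$
\chi(\rho)\|\Gamma\|/n\le\psi(\rho)d/n\le\psi(\rho)\|R-I\|+1.
$$
By (4), $\mathbb E\|R_\rho-I\|$ equals $\psi(\rho)\mathbb E\|R-I\|$ up to a relative error of at most $3L^{C_0}\varepsilon_\rho$. The same holds at $\eta$, because $z_\eta\le z_\rho$ and $\varepsilon_\eta\le\varepsilon_\rho$. Dividing gives the claim.

(b) We may assume $\rho'>\rho$. Inequality (4) at $\rho'$ gives
$$
\psi(\rho')-\psi(\rho)\le2\,\Xi\varepsilon_\rho\rho'.
$$
The function $\psi$ is concave, since $\psi'(\rho)=z_\rho^2$. Its slope between $\rho$ and $\rho'$ is therefore at least $2(1-\psi(1/2))>0.14$. Hence $\rho'-\rho\le15\,\Xi\varepsilon_\rho\rho'$. ∎

### Proof of Theorem 2

Definition 1(a) holds by Fact B.4(i). For (b), let $m=|\mathcal I|$. The vector $Y_{\mathcal I}$ has an isotropic log concave density $p$. By Fact B.4(ii), for $|y|\le1/9$ and $0<\lambda<1$,
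$$
p\big((1-\lambda)x+\lambda y\big)\ge p(x)^{1-\lambda}p(y)^\lambda\ge e^{-Cm\lambda}p(x).
$$
With $\lambda=c/m$, the density of $(1-\lambda)Y_{\mathcal I}+\lambda y$ is therefore at most $2p$.

Write $\mathbb Ee^{\mathrm iQ(Y)}=(1-\epsilon)e^{\mathrm i\alpha}$ with $0\le\epsilon\le1$, so that $\mathbb E|e^{\mathrm iQ(Y)}-e^{\mathrm i\alpha}|^2=2\epsilon$. For $0\le s\le\lambda/13$, consider the four random points
$$
(1-\lambda)Y_{\mathcal I}+\{0,\ se_i,\ se_j,\ se_i+se_j\}.
$$
At each of them, $e^{\mathrm iQ}$ is within $2\sqrt\epsilon$ of $e^{\mathrm i\alpha}$ in root mean square. The mixed second difference of $Q$ over the four points is exactly $qs^2$. Hence $|e^{\mathrm iqs^2}-1|\le8\sqrt\epsilon$. Taking $s^2=\min\{(\lambda/13)^2,1/|q|\}$ gives $\epsilon\ge cm^{-4}\min(q^2,1)$, which is (b).

We turn to the single threshold. For $l=2,3$, apply Fact B.4(iii) to $\sum_ia_iY_i^l$. It shows that the covariance matrix $M$ of $(Y_i^l)_{i\le d}$ has norm at most $C\kappa L$. Its diagonal is bounded and $(M^2)_{ii}\le\|M\|M_{ii}$. Thus for every $i$,
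$$
\sum_j(\theta_{ij}-1)^2+\sum_j\big(\mathbb EY_i^3Y_j^3-\gamma_i\gamma_j\big)^2\le C\kappa L.\tag{23}
$$
Add to $\mathcal E$ all pairs with $|\theta_{ij}-1|>1/L$. By (23), its degrees remain $\lesssim\kappa$.

On non-edges, define $\rho_{ij}$ by $z_{\rho_{ij}}=z_\rho/\sqrt{\theta_{ij}}$. Since $z_\rho^2\le2\log d\le L$, we have $|z_{\rho_{ij}}^2-z_\rho^2|\le2$. The mean value theorem gives
$$
|\rho_{ij}-\rho|+|\psi(\rho_{ij})-\psi(\rho)|+|\chi(\rho_{ij})-\chi(\rho)|\lesssim\rho\,|\theta_{ij}-1|.
$$
In particular $\rho_{ij}\lesssim\rho$, and Lemma 1 applies with $\min(1,L^C\rho)$ in place of $\rho$.

Now replace $\rho_{ij}$ by $\rho$ and $\Gamma_{ij}$ by $\gamma_i\gamma_j$ in the centring terms of $N^0$ and $N^1$. By (5) and (23), this changes the matrices by $\lesssim\rho\sqrt{\kappa d}$ in Frobenius norm. The part of $\chi(\rho)\gamma\gamma^{\mathsf T}/n$ on the edges and the diagonal has norm $\lesssim\kappa$. The proof of Theorem 1 now applies, since its remaining steps use only that $\Gamma$ is deterministic and symmetric with entries $\lesssim1$. The proof of Corollary 1 is unchanged. ∎

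### Proof of Proposition 1

The columns of $V$ are independent and uniform on a circle. Hence $\|R-I\|/d\to1/2$ almost surely, and each $r_{ij}$ is the cosine of a uniform angle. Since $R\succeq0$ has trace $d$,
$$
\frac{\|\tilde R-I\|}{d}\ge\frac{\operatorname{tr}\{(\tilde R-I)R\}}{d^2}
=\frac1{d^2}\sum_{i\ne j\text{ retained}}r_{ij}^2.
$$
By the law of large numbers for U-statistics, the right side converges to
$$
\frac2\pi\int_0^{\pi\rho/2}\cos^2x\,dx=\frac\rho2+\frac{\sin\pi\rho}{2\pi}.
$$
Bounded convergence completes the proof. ∎

### Proof of Proposition 2

Let $M$ count the other groups whose correlation with the first group is retained. Apply either matrix to the unit vector that is constant on the first group and zero elsewhere. The image has length at least
$$
(1-\psi(\rho))\,z_\rho\,\kappa\sqrt{M/n}\ge c\kappa\sqrt{M/n}.
$$
By rotational invariance, these $d/\kappa-1$ correlations are independent, with density proportional to $(1-r^2)^{(n-4)/2}$. As $z_\rho^4\le L^2\le n$, each is retained with probability at least $c\rho$. So $M$ is binomial with mean at least $c\rho d/\kappa\ge c$, which gives $\mathbb E\sqrt M\ge c\sqrt{\rho d/\kappa}$. ∎

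### Proof of Proposition 3

The marginal tail bounds and the statement about supports are immediate. By Theorem 2, Definition 1(b) holds for standard Gaussian vectors.

In (a), condition on $E$. Then $Q$ is a quadratic polynomial in the standard Gaussian vector $Z_{\mathcal I}$, with mixed coefficient $qE$. On the event $E\ge1$, which has probability $1/e$, use the Gaussian bound. Elsewhere bound the conditional characteristic function by $1$.

In (b), condition on $Y$. The mixed coefficient in $Z$ is $q\tau^2/(1+\tau^2)$, and the Gaussian bound gives the claim. ∎

## Appendix B: Concentration Results and Other Tools

**Fact B.1 (Matrix Freedman inequality; [20], Theorem 1.2).** Let $M_0,\dots,M_n$ be a martingale of symmetric $m\times m$ matrices. Suppose that almost surely $\|M_k-M_{k-1}\|\le b$ for all $k$ and $\|\sum_k\mathbb E_{k-1}(M_k-M_{k-1})^2\|\le s^2$. Then for $x>0$,
$$
\mathbb P\Big(\max_k\|M_k-M_0\|\ge x\Big)\le2m\exp\left(-\frac{x^2/2}{s^2+bx/3}\right).
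$$

**Fact B.2 (Schur's inequality).** If $A,B\succeq0$, then $\|A\circ B\|\le\|A\|\max_iB_{ii}$. Indeed, $(\|A\|I-A)\circ B\succeq0$ by the Schur product theorem.

**Fact B.3 (A smoothing kernel; see [10]).** With $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega x}dx$, there is an even real Schwartz function $J$ such that $\hat J=1$ on $[-1,1]$, $\hat J=0$ outside $[-2,2]$, and
$$
|J(x)|+|J'(x)|\le Ce^{-c\sqrt{|x|}}.
$$
One may take for $\hat J$ any even cutoff function of Gevrey class two with these values.

**Fact B.4 (Log concave measures).**

(i) Marginals of log concave distributions are log concave. A log concave real variable with mean zero and variance one satisfies Definition 1(a) with a universal constant; see [17], Section 5.

(ii) If $p$ is a log concave density on $\mathbb R^m$ with mean zero and identity covariance, then $p(y)\ge e^{-Cm}\sup p$ for $|y|\le1/9$; see [17], Theorem 5.14.

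(iii) If $Y$ is log concave in $\mathbb R^d$, $d\ge2$, with covariance $\Sigma$, then every locally Lipschitz $F$ satisfies
$$
\operatorname{Var}F(Y)\le C\|\Sigma\|\log d\;\mathbb E|\nabla F(Y)|^2;
$$
see [14].
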